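\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\br}{{\rm BR}}
\newcommand{\reg}{{\rm reg}}
\newcommand{\sg}{{\rm sg}}
\newcommand{\ii}{{\rm i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{{\rm Re}\,}
\renewcommand{\Im}{{\rm Im}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A Sharp Memory Criterion for Learning Correlated Equilibria by Fictitious Play in the Large Population Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fictitious play with memory factors in a randomly matched population. Agents play a finite symmetric game, see only their own matches, and choose exact best responses. We determine which distributions of memory factors lead to correlated equilibrium. The answer depends on one number $\kappa$, the largest share of agents whose factors lie in an interval $[w^2,w]$. In a finite population where each factor $\theta\le 1/2$ in use is shared by at least $\theta^{-1/2}$ agents, the long-run average swap regret is almost surely $O(\kappa)$ in every game. In the kinetic (infinite population) model with factors tending to zero, the order $\kappa$ is optimal, and the condition $\kappa\to0$ is necessary and sufficient for time-averaged play to approach correlated equilibrium in every game and from all initial data. Thus memory lengths must be spread on a doubly logarithmic scale, and a geometric spread never suffices. Convergence depends on sampling noise: in the leading order transport model, with set-valued best responses, there is one game in which every distribution of memory factors has a periodic solution far from correlated equilibrium.
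\end{abstract}

\begin{keyword}
Fictitious play \sep memory factor \sep correlated equilibrium \sep learning in large populations
\end{keyword}

\end{frontmatter}

\section{Introduction}

A learning theory justifies an equilibrium concept when simple agents, left to themselves, end up playing according to it. The oldest candidate is the fictitious play (FP) of Brown (1951), in which each agent best responds to the average of what she has seen.

Robinson (1951) proved that FP finds the value of a zero-sum game. In general games it may cycle, as in the examples of Shapley (1964) and Jordan (1993). It also misses the larger set of correlated equilibria: Viossat (2008) found an open set of games in which the best response dynamics (BRD) of Gilboa \& Matsui (1991) eliminates the only strategy used in correlated equilibrium. The classical procedures that do reach correlated equilibrium, those of Foster \& Vohra (1997) and Hart \& Mas-Colell (2000), ask agents to calibrate forecasts or to keep conditional regrets. Even when averages converge, the actions actually played need not, as Fudenberg \& Kreps (1993) pointed out.

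The myopia of FP is usually explained by random matching in a large population, where agents have different experiences. Populations of this kind were studied by Hopkins (1999) and by Fudenberg \& Takahashi (2011). The latter give conditions under which stochastic FP behaves as if there were one representative agent. Perepelitsa (2019) derived a transport equation for the distribution of priors when observations are private, and asked how a memory factor changes the outcome. With a factor common to all agents his equation reduces asymptotically to BRD, and so it inherits the cycles of BRD.

In this paper we keep his learning rule and allow the memory factor to vary from agent to agent. We ask which populations learn to play a correlated equilibrium in every game. An agent with factor $\theta$ remembers about $1/\theta$ matches. Let $\nu$ be the distribution of factors, and put
\begin{equation}\label{kappa}
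\kappa(\nu)=\sup_{0<w<1}\nu([w^2,w]).
\end{equation}

Our main result, Corollary \ref{criterion}, concerns the infinite population model with factors tending to zero. Time-averaged play approaches correlated equilibrium, in every symmetric game and from all initial data, \emph{if and only if} $\kappa\to0$. Sufficiency comes with the regret bound $O(\kappa)$, whose order is optimal. That bound also holds almost surely in finite populations whose memory classes are large enough (Theorem \ref{upper}). For necessity we construct periodic solutions of the nonlinear kinetic equation, for arbitrary finitely supported $\nu$ with small factors, in a game that depends only on a lower bound for $\kappa$ (Theorem \ref{lower}). We prove that these solutions exist; we do not claim that they are stable.

The square in \eqref{kappa} comes from sampling noise, which the leading order equation discards. For that equation no distribution of factors works (Theorem \ref{transport}). The true process, on the other hand, stays near the Nash equilibrium most of the time in the symmetrized games of Shapley and Jordan, once $\kappa$ is small (Corollary \ref{nash}).

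The use of several time scales has precedents. Leslie \& Collins (2003) gave the players separated learning rates and smooth responses, and obtained convergence in special games, including those of Shapley and Jordan. Closest to our upper bound are the swap regret algorithms of Peng \& Rubinstein (2024) and Dagan et al.\ (2024), and the calibrated forecasters of Peng (2025) and Fishelson et al.\ (2025). They mix learners on geometrically spaced scales, and we take from them the idea of telescoping a convex potential across scales. Their learners share all the data and are held fixed on nested blocks of time. Fictitious players revise after each private observation, and for them geometric spacing provably fails. That sampling can regularize FP is known from Li \& Tewari (2018), where an agent deliberately resamples her history to remove external regret.

The paper is organized as follows. Section \ref{setup} defines the model. Sections \ref{diverse} and \ref{concentrated} give the two bounds and the criterion. Section \ref{BRD} treats the leading order equation, and Section \ref{examples} the convergence of actual play. Two longer proofs are in the Appendix.

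\section{The Model}

\subsection{Beliefs and memory factors}\label{setup}

Consider a symmetric two-person game with $n$ strategies and payoff matrix $A=(a_{jl})$, scaled so that $0\le a_{jl}\le1$. Let $\Delta$ be the simplex of mixed strategies, with vertices $e_j$. For $x\in\Delta$ put $\br(x)=e_j$, where $j$ is the smallest index maximizing $(Ax)_j$.

There are $N$ agents, and each pair meets at the times of an independent Poisson process of rate $1/(N-1)$. Agent $k$ has a belief $x_k\in\Delta$ and plays $b_k=\br(x_k)$. If her memory factor is $\theta$ and her opponent plays $l$, she updates by the rule
\begin{equation}\label{rule}
x_k\ \longrightarrow\ (1-\theta)x_k+\theta e_l .
\end{equation}
This is the rule of Perepelitsa (2019), with $\theta=\mu h$ and with priors normalized to total weight one. The population consists of classes $m=1..M$, with distinct factors $\theta_m\in(0,1/2]$ and shares $\nu_m>0$. We write $\nu=\sum_m\nu_m\delta_{\theta_m}$, and $\theta_{\min},\theta_{\max}$ for the extreme factors. The distribution of actual play is $p(t)=N^{-1}\sum_kb_k(t)$.

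In the \emph{kinetic model} the population is infinite. The beliefs in class $m$ have a law $f_m(t)$ on $\Delta$, and for bounded measurable $\psi$,
\begin{equation}\label{kinetic}
\frac{d}{dt}\int\psi\,df_m=\sum_lp_l(t)\int\big[\psi((1-\theta_m)x+\theta_me_l)-\psi(x)\big]\,df_m ,
\end{equation}
where
\[
p=\sum_m\nu_m\bar b_m,\qquad \bar b_m=\int\br\,df_m .
\]
This is the mean-field equation before any expansion in $\theta$. Its right-hand side is Lipschitz in total variation on probability measures, so the initial laws determine a unique global solution. Equivalently, $f_m(t)$ is the law of a belief $X_m(t)$ that makes the jump \eqref{rule} at rate $p_l(t)$.

The swap regret of a path $b(t)\in\Delta$ is
\[
\reg_T(b)=\max_{\varphi}\frac1T\int_0^T\sum_jb_j(t)\big[(Ap(t))_{\varphi(j)}-(Ap(t))_j\big]\,dt,
\]
where $\varphi$ runs over all maps of the strategy set into itself. We follow two quantities:
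\[
R(T)=\frac1N\sum_k\reg_T(b_k),\qquad G(T)=\reg_T(p).
\]
In the kinetic model $R(T)=\sum_m\nu_m\reg_T(\bar b_m)$. By convexity, $0\le G\le R$. The number $G(T)$ is the largest violation of the correlated equilibrium inequalities by the distribution of strategy pairs
\[
W(T)=\frac1T\int_0^Tp(t)\otimes p(t)\,dt .
\]
When $G(T)=0$, $W(T)$ is a correlated equilibrium. It is then also exchangeable in the sense of Stein, Ozdaglar \& Parrilo (2013), being a mixture of symmetric product distributions.

The following heuristic explains \eqref{kappa}. Suppose that $p(t)$ oscillates with frequency $\omega$. An agent with $\theta\gg\omega$ follows the oscillation correctly. If $\theta\ll\omega$, her belief oscillates late and with amplitude $\theta/\omega$, while her sampling error is of order $\sqrt\theta$. She therefore ignores the oscillation when $\theta\ll\omega^2$. The agents who react, but react late, are those with $\omega^2\lesssim\theta\lesssim\omega$.

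\subsection{Fictitious play with diverse memory factors}\label{diverse}

We denote by $C_A$ constants that depend only on the game.

\begin{theorem}\label{upper}
Suppose that each class $m$ contains at least $\theta_m^{-1/2}$ agents. Then for every game and all initial beliefs, almost surely,
\[
\limsup_{T\to\infty}R(T)\ \le\ 3\kappa(\nu)+C_A\sum_m\nu_m\theta_m^{1/8}\ \le\ C'_A\,\kappa(\nu).
\]
The same bounds hold for every solution of the kinetic model.
\end{theorem}

We first fix notation for time averages. Let $\Lc$ be the generator of the process. A martingale with bounded increments on each jump, bounded jump rate and bounded compensator rate is almost surely $o(T)$. Fix an outcome on which this holds for the finitely many martingales used below. Take a sequence of times along which $R(T)$ tends to its upper limit, and refine it so that all the averages below converge. Write $\av{F}=\lim T^{-1}\int_0^TF\,dt$ along this sequence. Then $\av{\Lc V}=0$ for each bounded function $V$ that we use, and the frequency of each type of jump equals the average of its intensity.

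Agent $k$ meets strategy $l$ at rate $p^k_l$, where $p^k=(N-1)^{-1}\sum_{k'\ne k}b_{k'}$. Note that $|p^k-p|_1\le2/N$ and $1/N\le\sqrt{\theta_m}$ for all $m$.

Let $\sigma_k$ be the number of times per unit time that agent $k$ changes her strategy. Sampling noise makes such changes rare, whatever the population does. This is proved in Section \ref{app:switch}.

\begin{lemma}\label{switch}
The average of $\sigma_k$ over class $m$ is at most $C_A\theta_m^{1/4}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
For $\lambda>0$ let $u_\lambda$ solve $\dot u_\lambda=\lambda(p-u_\lambda)$, $u_\lambda(0)=p(0)$. Put
\[
H(x)=\max_j(Ax)_j,\qquad \Hc(\lambda)=\av{H(u_\lambda)}\in[0,1].
\]
We need $\Hc$ only at the points $\theta_m$ and $\theta_m^{1/8}$.

\emph{$\Hc$ is nondecreasing.} Let $\theta<\lambda$, and let $y$ solve $\dot y=\theta(u_\lambda-y)$, $y(0)=p(0)$. Differentiation shows that $u_\theta=(\theta/\lambda)u_\lambda+(1-\theta/\lambda)y$. Since $y$ is an exponential average of the past of $u_\lambda$ and $H$ is convex, $\av{H(y)}\le\Hc(\lambda)$. Hence $\Hc(\theta)\le\Hc(\lambda)$.

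\emph{The payoff after a swap.} Fix an agent $k$ with factor $\theta$, and a map $\varphi$. Let $c(t)=e_{\varphi(j)}$ when $b_k(t)=e_j$. We have $p=u_\lambda+\dot u_\lambda/\lambda$. Integrate the second term by parts, noting that each jump of $c$ changes $c\cdot Au_\lambda$ by at most one. This gives
\begin{equation}\label{swap}
\av{c\cdot Ap}\le\Hc(\lambda)+\sigma_k/\lambda .
\end{equation}

\emph{The payoff earned.} Suppose that a meeting with strategy $l$ changes $(x_k,b_k)$ to $(x',b')$. Then
\[
H(x')=b'\cdot Ax'\le(1-\theta)H(x_k)+\theta\,b_k\cdot Ae_l+\theta\,\mathbf 1\{b'\ne b_k\}.
\]
As $\av{\Lc H(x_k)}=0$, it follows that $\av{b_k\cdot Ap^k}\ge\av{H(x_k)}-\sigma_k$. Next, regarding $u_\theta$ as part of the state,
\[
\Lc|x_k-u_\theta|^2\le-2\theta|x_k-u_\theta|^2+\frac{4\theta}N|x_k-u_\theta|+2\theta^2 .
\]
So $\av{|x_k-u_\theta|^2}\le4N^{-2}+2\theta\le6\theta$, and therefore
\begin{equation}\label{earned}
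\av{b_k\cdot Ap}\ge\Hc(\theta)-\sigma_k-C_A\sqrt\theta .
\end{equation}

\emph{Summation over scales.} Subtract \eqref{earned} from \eqref{swap} with $\lambda=\theta^{1/8}$, and average over agents. By Lemma \ref{switch},
\[
\limsup R(T)\le\sum_m\nu_m\big[\Hc(\theta_m^{1/8})-\Hc(\theta_m)\big]+C_A\sum_m\nu_m\theta_m^{1/8}.
\]
Arrange the points $\theta_m,\theta_m^{1/8}$ in increasing order, and let $w$ lie strictly between two consecutive ones. In the first sum, the increment of $\Hc$ over that gap has weight
\[
\nu\{\theta:\ \theta\le w\le\theta^{1/8}\}=\nu([w^8,w])\le3\kappa .
\]
The increments are nonnegative and add up to at most one. This proves the first bound. The second follows from $\sum_m\nu_m\theta_m^{1/8}\le\kappa\sum_{j\ge0}2^{-2^j/8}$.

For the kinetic model, replace $x_k$ by $X_m$ and $p^k$ by $p$, and include an expectation in $\av{\cdot}$. The identity $\av{\Lc V}=0$ is then Dynkin's formula, and the rest is unchanged.
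\end{proof}

\subsection{Fictitious play with concentrated memory factors}\label{concentrated}

We now show that a fixed share of late responders can keep the whole population cycling, however the other factors are distributed. Consider the game on $\mathbb Z/n\mathbb Z$ with payoffs
\begin{equation}\label{game}
a_{jl}=\frac12+\frac12\cos\Big(\frac{2\pi(j-l)}n-\delta\Big).
\end{equation}
Each agent wants to be ahead of her opponent by the angle $\delta$. In Section \ref{app:wave} we find a rotating wave whose frequency is such that the mean delay of the agents cancels this lead.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For all $0<\alpha\le\beta\le1$ there are a game of the form \eqref{game} and a number $\theta_0>0$, depending only on $\alpha$ and $\beta$, such that if $\theta_{\max}\le\theta_0$ and
\[
\nu([w^2,w])\ge\alpha,\qquad \nu([w^2,1])\ge\beta\qquad\text{for some }w\in(0,1),
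\]
then the kinetic model has a time-periodic solution with
\[
G(T)\ge c\,\alpha^2\beta^2,\qquad R(T)\ge c\,\frac{\alpha^2\beta^3}{\kappa(\nu)}\qquad\text{for all }T>0 .
\]
\end{theorem}

Together, the two theorems give the criterion.

\begin{corollary}\label{criterion}
Let $\nu^1,\nu^2,\dots$ be finitely supported distributions of memory factors with $\theta_{\max}\to0$. In the kinetic model the following are equivalent:
\begin{enumerate}
\item[(a)] $\kappa(\nu^k)\to0$;
\item[(b)] in every game, $\limsup_TR(T)\to0$ as $k\to\infty$, uniformly in the initial data;
\item[(c)] in every game, $\limsup_TG(T)\to0$ as $k\to\infty$, uniformly in the initial data.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{upper} shows that (a) implies (b), and (b) implies (c) because $G\le R$. If $\kappa(\nu^k)\ge\alpha>0$ along a subsequence, Theorem \ref{lower} with $\beta=\alpha$ gives one game in which (c) fails.
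\end{proof}

Two examples show the scale of the condition. Take equal classes with memory lengths $L,2L,4L,\dots,2^{M-1}L$. Then $\kappa\ge1/2$. For large $L$ one fixed game defeats all these populations, for every $M$.

Take instead equal classes with memory lengths $L,L^3,L^9,\dots,L^{3^{M-1}}$. Then $\kappa=1/M$. As $L\to\infty$ the long-run regret is at most $3/M+o(1)$ in every game. Theorem \ref{lower} with $\alpha=1/M$ and $\beta=1$ gives a game and solutions with regret at least $c/M$. Hence the order $\kappa$ in Theorem \ref{upper} cannot be improved for the kinetic model.

\subsection{Relation to the best response dynamics}\label{BRD}

Put $\theta_m=h\mu_m$ and measure time in units of $1/h$. The leading order of \eqref{kinetic} as $h\to0$ is the transport equation of Perepelitsa (2019), written for several classes:
\[
\partial_tf_m+{\rm div}\big(\mu_m(p-x)f_m\big)=0 .
\]
Solutions concentrated at points $x_m(t)$ obey a form of BRD,
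\begin{equation}\label{brd}
\dot x_m=\mu_m(p-x_m),\qquad p=\sum_m\nu_m\bar b_m .
\end{equation}
Here, as in Gilboa \& Matsui (1991), $\bar b_m(t)$ may be any mixed best response to $x_m(t)$, for almost every $t$. This approximation loses the mechanism behind Theorem \ref{upper}.

\begin{theorem}\label{transport}
There are a game and a constant $c>0$ such that, for every $M$, all rates $\mu_m>0$ and all shares $\nu_m$, system \eqref{brd} has a periodic solution with $G(T)\ge c$ for all $T>0$.
\end{theorem}

The proof is a passage to the limit in the waves of Theorem \ref{lower}. It is given at the end of Section \ref{app:wave}.

\subsection{Convergence of actual play}\label{examples}

In several classical games a small $G$ controls $p(t)$ itself, and not just its average. We symmetrize a game with several roles in the usual way: a strategy lists an action for every role, and the opponent's list is observed. Shapley's game then has strategies $(j,j')\in(\mathbb Z/3\mathbb Z)^2$, with payoff $\mathbf 1\{j=l'+1\}+\mathbf 1\{j'=l+1\}$ against $(l,l')$. Jordan's game has strategies $s\in\{\pm1\}^3$, with payoff $-\sum_js_js'_{j+1}$ against $s'$, indices being taken modulo 3. Rescaling these payoffs to $[0,1]$ does not change the process.

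\begin{corollary}\label{nash}
Under the hypotheses of Theorem \ref{upper}, almost surely,
\[
\limsup_{T\to\infty}\frac1T\int_0^T|p(t)-p^*|^2\,dt\le C_A\,\kappa(\nu),
\]
where $p^*$ is a symmetric Nash equilibrium, in each of these cases:
\begin{enumerate}
\item[(a)] $p^*\otimes p^*$ is the only symmetric correlated equilibrium, as in the games of Viossat (2008);
\item[(b)] $x\cdot Ax$ is strictly concave on $\Delta$;
\item[(c)] the game is Shapley's or Jordan's, with $p$ and $p^*$ replaced by their marginals in each role. The marginals of $p^*$ are uniform.
\end{enumerate}
\end{corollary}

\begin{proof}
It suffices to bound the time average by $C_AG(T)$.

(a) The time average is an affine function of $W(T)$ that vanishes at $p^*\otimes p^*$. The distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities (Hoffman, 1952). So $|W(T)-p^*\otimes p^*|\le C_AG(T)$.

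(b) Average the constant maps $\varphi\equiv j$ with weights $p^*_j$. The gain is
\[
(p^*-p)\cdot Ap\ge-(p-p^*)\cdot A(p-p^*)\ge C_A^{-1}|p-p^*|^2 .
\]

(c) In Shapley's game let $y,y'$ be the deviations of the two marginals from the uniform distribution. The mean payoff is $2/3-y\cdot y'$. After the swap $(j,j')\mapsto(j'+1,j+1)$ it is $2/3+|y|^2+|y'|^2$. The gain is at least $(|y|^2+|y'|^2)/2$.

In Jordan's game let $y_j$ be the mean of $s_j$. The swap $(s_j)\mapsto(-s_{j+1})$ gains $\sum_jy_j^2+\sum_jy_jy_{j+1}\ge\frac12\sum_jy_j^2$.
\end{proof}

\section{Appendix: switching rates and rotating waves}

\subsection{Proof of Lemma \ref{switch}}\label{app:switch}

Fix a class with factor $\theta$ and size $N_m\ge\theta^{-1/2}$. Fix two strategies $j,j'$, and put
\[
d_l=a_{jl}-a_{j'l},\qquad D_k=\frac{d\cdot x_k}{\theta},\qquad \chi_k=\mathbf 1\{|D_k|\le2\},\qquad v=\sum_lp_ld_l^2\le1 .
\]
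On meeting strategy $l$, $D_k$ jumps by $J_{kl}=d_l-\theta D_k$, and $|J_{kl}|\le2$. The sign of $D_k$, valued in $\{-1,0,1\}$, can change only if $d_l\ne0$ and $\chi_k=1$. Since $p^k_l\le2p_l$, the intensity of sign changes is at most $C_Av\chi_k$. The signs for all pairs $j,j'$ determine $b_k$. So it is enough to prove that $\av{v\bar\chi}\le C\theta^{1/4}$, where $\bar\chi$ is the class average of $\chi_k$.

Take two agents $k\ne k'$ of the class, and let $Y=D_k-D_{k'}$. Up to a total rate $O(1/N)$, they meet each strategy $l$ separately and at the same rate $p_l$. Also $\sum_lp_l(J_{kl}-J_{k'l})=-\theta Y$. Using $1/N\le\sqrt\theta$, we get
\[
\Lc Y^2\le-2\theta Y^2+8+C(1+|Y|)/N\le-\theta Y^2+C,
\]
and hence $\av{Y^2}\le C/\theta$.

The function $F(Y)=\sqrt{1+Y^2}$ is convex and $1$-Lipschitz, and $F''$ is bounded below by a positive constant on $[-6,6]$. Thus, with an absolute $c>0$,
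\[
\Lc F(Y)\ge-\theta|Y|+c\,\chi_k\chi_{k'}\sum_lp_lJ_{kl}^2-C/N .
\]
When $\chi_k=1$ we have $J_{kl}^2\ge d_l^2/2-4\theta^2$. Taking time averages gives $\av{v\chi_k\chi_{k'}}\le C\sqrt\theta$.

Now average over pairs. The terms with $k=k'$ contribute at most $1/N_m\le\sqrt\theta$, so $\av{v\bar\chi^2}\le C\sqrt\theta$. By the Cauchy--Schwarz inequality, $\av{v\bar\chi}\le C\theta^{1/4}$.

In the kinetic model use two independent copies of $X_m$. Then $\bar\chi=\E\chi_k$ and $\bar\chi^2=\E\chi_k\chi_{k'}$, and the terms with $1/N$ and $1/N_m$ are absent. \qed

\subsection{Proof of Theorems \ref{lower} and \ref{transport}}\label{app:wave}

\paragraph{Step 1. Parameters}
Let $n_0=\lceil20\pi/\alpha\rceil$ and $\delta=2\pi/n_0$, so that $\alpha/11\le\delta\le\alpha/10$. Let $r_0=\beta/8$. We choose, in this order, a small $\epsilon$, a large multiple $n$ of $n_0$, and a small $\theta_0$. All three depend only on $\alpha$ and $\beta$. Constants in $O(\cdot)$ are absolute.

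Put $\omega_+=w^{3/2}$ if $\nu([w^2,w^{3/2}])\ge\alpha/2$, and $\omega_+=w$ otherwise. In both cases
\begin{equation}\label{band}
\nu([\omega_+^{3/2},\omega_+])\ge\alpha/2,\qquad \nu([\omega_+^{3/2},1])\ge\beta/2 .
\end{equation}
In particular $\theta_{\min}\le\omega_+\le\theta_0^{2/3}$. Put $\omega_-=\theta_{\min}\tan(\delta/2)<\omega_+$.

Let $\zeta_l=e^{2\pi\ii l/n}$ and $z(x)=\sum_lx_l\zeta_l$. Write $\sg\,z=z/|z|$, with $\sg\,0=0$. In the game \eqref{game},
\begin{equation}\label{payoff}
b\cdot Ax=\tfrac12+\tfrac12\Re\big(\overline{z(b)}\,e^{\ii\delta}z(x)\big).
\end{equation}
Therefore
\begin{equation}\label{round}
|z(\br(x))-e^{\ii\delta}\sg\,z(x)|\le\pi/n\qquad\text{if }z(x)\ne0 .
\end{equation}

\paragraph{Step 2. Wave profiles}
Consider measurable $q:\mathbb R\to\Delta$ with the symmetry
\begin{equation}\label{sym}
q_{l+1}(s+2\pi/n)=q_l(s).
\end{equation}
Then $g(s)=e^{-\ii s}z(q(s))$ has period $2\pi/n$. Denote its mean by $r$. Let $\Kc$ be the set of such $q$ for which $r$ is real and, almost everywhere,
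\begin{equation}\label{K}
r\ge r_0,\qquad |g(s)-r|\le\epsilon r,\qquad q_l(s)\ge\eta\ \text{ for all }l .
\end{equation}
The number $\eta\in(0,1/(2n)]$ is chosen in Step 3 and may depend on $\nu$.

The set $\Kc$ is closed and convex in $L^2([0,2\pi];\mathbb R^n)$. It is nonempty for large $n$: it contains the equal mixture of the uniform distribution and $e_{l(s)}$, where $l(s)$ is the integer nearest to $ns/2\pi$.

\paragraph{Step 3. The response map}
Given $(q,\omega)\in\Kc\times[\omega_-,\omega_+]$, let $p(t)=q(\omega t)$. Take a Poisson process on the whole time axis, with marks $l$ arriving at rate $p_l(t)$. Let $l_0,l_1,\dots$ be the marks up to time $t$, most recent first, and put
\[
X_m(t)=\theta_m\sum_{k\ge0}(1-\theta_m)^ke_{l_k},\qquad \tilde q(\omega t)=\sum_m\nu_m\E\,\br(X_m(t)).
\]
If $\tilde q=q$, the laws of $X_m(t)$ form a solution of the kinetic model with period $2\pi/\omega$. We record three properties.

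\emph{There are no ties.} For $j\ne j'$ the difference $a_{jl}-a_{j'l}$ is not constant in $l$. Given the arrival times, $(AX_m)_j-(AX_m)_{j'}$ is therefore a convergent series of independent discrete variables, each with atoms of mass at most $1-\eta$. By a theorem of L\'evy (1931), such a series has no atoms when the product of the largest masses is zero. So almost surely the best response is unique, and $z(X_m(t))\ne0$. It follows that $\tilde q$ has the symmetry \eqref{sym}.

\emph{The response is positive.} Let $T=2\pi/\omega$. By \eqref{sym}, the probability that the last full period contains exactly $K$ marks, all equal to $l$, is $e^{-T}(T/n)^K/K!$. Choose $K$ so large, depending on $n$ and $\theta_{\min}$, that on this event each $X_m(t)$ has the same unique best response $l+n/n_0$ as $e_l$. Let $\eta$ be the smaller of $1/(2n)$ and the minimum of this probability over $\omega\in[\omega_-,\omega_+]$. Then $\tilde q_l\ge\eta$ for all $l$.

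\emph{The map $(q,\omega)\mapsto\tilde q$ is continuous and compact.} We have $X_m(t)=X_m(t')$ with probability at least $1-|t-t'|$. So the functions $\tilde q$ have a common Lipschitz constant. If $(q,\omega)$ converges, then $p$ converges in $L^1_{\rm loc}$. Using the same arrival times, the marks can be coupled to agree on any bounded interval with probability tending to one. Then $X_m(t)$ converges in probability. Since the limit has no ties, $\tilde q$ converges pointwise, and hence uniformly.

\paragraph{Step 4. The mean belief}
Fix a class and drop the index $m$. Put $Z=z(X)$, $\bar Z=\E Z$, and define the phase lag $\phi=\arctan(\omega/\theta)$. Write $g=r(1+y)$, where $|y|\le\epsilon$ and $y$ has mean zero. With $\varrho=\theta+\ii\omega$, the equation $\dot{\bar Z}=\theta(z(p)-\bar Z)$ gives
\begin{equation}\label{mean}
\bar Z(t)=r\cos\phi\;e^{\ii(\omega t-\phi)}(1+\xi(t)),\qquad \xi(t)=\varrho\int_0^\infty e^{-\varrho u}y(\omega(t-u))\,du .
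\end{equation}
The function $\xi$ is periodic with mean zero.

Call the class \emph{fast} if $\sin\phi\le n^{-1/2}$, and \emph{slow} otherwise. For a fast class,
\begin{equation}\label{fast}
|\xi|\le\epsilon/\cos\phi\le\epsilon(1+1/n).
\end{equation}
For a slow class let $\ell=2\pi/(n\omega)$. Then $|\varrho|\ell=2\pi/(n\sin\phi)\le2\pi n^{-1/2}\le1$, and so $|1-e^{-\varrho\ell}|\ge|\varrho|\ell/2$. Summing over periods and using the zero mean of $y$, we find
\begin{equation}\label{slow}
|\xi|=\Big|\frac{\varrho}{1-e^{-\varrho\ell}}\int_0^\ell(e^{-\varrho u}-1)\,y(\omega(t-u))\,du\Big|\le\epsilon|\varrho|\ell\le2\pi\epsilon\,n^{-1/2}.
\end{equation}

\paragraph{Step 5. The effect of sampling noise}
Let $\mathcal N$ be a rotation invariant complex Gaussian with $\E|\mathcal N|^2=1/2$. By symmetry,
\[
\Gamma(z):=\E\,\sg(z+\mathcal N)=\gamma(|z|)\,\sg\,z
\]
with a real function $\gamma$. This function is continuous and tends to $1$ at infinity. Reflection in the imaginary axis shows that $0\le\gamma\le1$.

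\begin{lemma}\label{clt}
As $\theta\to0$, we have $\E\,\sg\,Z(t)-\Gamma(\bar Z(t)/\sqrt\theta)\to0$, uniformly in $t$, in $\omega>0$, and in $q$ satisfying \eqref{sym} and the first two conditions of \eqref{K}.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the compensated jump process that jumps by $\zeta_l-Z(u-)$ when a mark $l$ arrives at time $u$. Then
\[
\frac{Z(t)-\bar Z(t)}{\sqrt\theta}=\sqrt\theta\int_{-\infty}^te^{-\theta(t-u)}\,d\mathcal M(u),
\]
and the second moment of this variable is at most $2$. It suffices to consider a sequence of parameters along which $\theta/\omega$ either is bounded below or tends to zero.

In the first case $|\bar Z|$ is bounded below, by \eqref{mean}--\eqref{slow}. Both terms in the lemma are then $\sg\,\bar Z+o(1)$.

In the second case $\bar Z\to0$ and $\E|Z|^2\to0$, uniformly in time. The integral above is the terminal value of a martingale whose jumps are at most $2\sqrt\theta$. Its two predictable brackets satisfy, in $L^1$,
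\begin{align*}
\int_{-\infty}^t\theta e^{-2\theta(t-u)}\sum_lp_l\,|\zeta_l-Z|^2\,du&\to\tfrac12,\\
\int_{-\infty}^t\theta e^{-2\theta(t-u)}\sum_lp_l\,(\zeta_l-Z)^2\,du&\to0 .
\end{align*}
For the second limit note that, by \eqref{sym} and $n\ge3$, $\sum_lp_l\zeta_l^2$ has mean zero over its period $2\pi/\omega$, which is $o(1/\theta)$.

Martingales with uniformly vanishing jumps, whose total predictable brackets converge in probability to constants, have asymptotically Gaussian terminal values (Jacod \& Shiryaev, 2003, Chapter VIII). Hence $(Z-\bar Z)/\sqrt\theta\to\mathcal N$ in law. Pass to a subsequence along which $\bar Z/\sqrt\theta$ converges or tends to infinity. The claim follows, because $\sg$ is bounded and is continuous away from $0$.
\end{proof}

Put $\gamma_m=\gamma(r\cos\phi_m/\sqrt{\theta_m})$. If $\theta_m\ge\omega_+^{3/2}$, then
\[
\frac{r\cos\phi_m}{\sqrt{\theta_m}}=\frac{r\sqrt{\theta_m}}{\sqrt{\theta_m^2+\omega^2}}\ge\frac{r_0}{\sqrt2}\min\big(\theta_0^{-1/2},\,\omega_+^{-1/4}\big),
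\]
which is large when $\theta_0$ is small. We may thus assume that
\begin{equation}\label{react}
\gamma_m\ge1/2\qquad\text{whenever }\theta_m\ge\omega_+^{3/2}.
\end{equation}

For a slow class we use \eqref{slow} and the fact that $\Gamma(a(1+\xi))-\gamma(a)\to0$ as $\xi\to0$, uniformly in $a\ge0$. For a fast class $|\bar Z|/\sqrt\theta$ is large, so $\gamma_m=1+O(\epsilon^2)$ and
\[
\Gamma(\bar Z/\sqrt\theta)=e^{\ii(\omega t-\phi)}(1+\ii\,\Im\xi)+O(\epsilon^2).
\]
Combine these facts with \eqref{round} and Lemma \ref{clt}. For $n$ large and then $\theta_0$ small, the play $\bar b_m=\E\,\br(X_m)$ satisfies
\begin{equation}\label{class}
e^{-\ii\omega t}z(\bar b_m(t))=e^{\ii(\delta-\phi_m)}\big(\gamma_m+\ii\,\mathbf 1\{m\text{ fast}\}\,\Im\xi_m(t)\big)+O(\epsilon^2).
\end{equation}

Define $\tilde g$ and $\tilde r$ from $\tilde q$ as in Step 2, and put $P=\sum_m\nu_m\gamma_me^{-\ii\phi_m}$. Each term of $\Re P$ is nonnegative, and a fast class contributes $\nu_m(1+O(\epsilon^2))$. The functions $\xi_m$ have mean zero. So summing \eqref{class} and using \eqref{fast} gives
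\begin{equation}\label{key}
\tilde r=e^{\ii\delta}P+O(\epsilon^2),\qquad |\tilde g-\tilde r|\le\epsilon\,\Re P+O(\epsilon^2).
\end{equation}

\paragraph{Step 6. The fixed point}
Let $\Pi$ be the nearest point projection onto $\Kc$, and let $\Pi'$ be that onto $[\omega_-,\omega_+]$. By Step 3 and Schauder's theorem, the map
\[
(q,\omega)\mapsto\big(\Pi\tilde q,\ \Pi'(\omega+\Im\tilde r)\big)
\]
has a fixed point. We show that neither projection is active there. By \eqref{key},
\[
\Im\tilde r=\sum_m\nu_m\gamma_m\sin(\delta-\phi_m)+O(\epsilon^2).
\]
If $\omega=\omega_+$, the classes with factors in $[\omega_+^{3/2},\omega_+]$ have $\phi_m\ge\pi/4$. By \eqref{band} and \eqref{react},
\[
\Im\tilde r\le\delta-\frac\alpha4\sin(\pi/4-\delta)+O(\epsilon^2)\le-\frac\alpha{20}+O(\epsilon^2)<0 .
\]
If $\omega=\omega_-$, all $\phi_m\le\delta/2$, and $\Im\tilde r\ge\frac\beta4\sin(\delta/2)-O(\epsilon^2)>0$. Neither endpoint can therefore be fixed, and at the fixed point $\tilde r$ is real.

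Now \eqref{key} reads
\begin{equation}\label{P}
P=e^{-\ii\delta}\tilde r+O(\epsilon^2).
\end{equation}
Since $\cos\phi_m+\sin\phi_m\ge1$, we obtain
\[
\tilde r(\cos\delta+\sin\delta)+O(\epsilon^2)=\Re P-\Im P\ge\sum_m\nu_m\gamma_m\ge\beta/4 ,
\]
so that $\tilde r\ge r_0$. Moreover,
\[
|\tilde g-\tilde r|\le\epsilon\tilde r\cos\delta+O(\epsilon^2)\le\epsilon\tilde r,
\]
provided $\epsilon$ is small compared with $r_0(1-\cos\delta)$. With Step 3 this shows that $\tilde q\in\Kc$. Hence $q=\tilde q$ and $r=\tilde r$, and we have a periodic solution.

\paragraph{Step 7. Regret along the wave}
By \eqref{payoff}, the swap $j\mapsto j+n/n_0$ applied to the whole population gains, at every time,
\begin{equation}\label{gain}
\tfrac12|z(p)|^2(1-\cos\delta)\ge\tfrac18r_0^2(1-\cos\delta)\ge c\,\alpha^2\beta^2 .
\end{equation}
This is the bound on $G$.

For $R$, rotate the strategies of class $m$ by the multiple of $2\pi/n$ nearest to $\phi_m$. By \eqref{payoff} and \eqref{class} the gain is $\frac12r\gamma_m(1-\cos\phi_m)+O(\epsilon)$ at every time. Therefore
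\[
R(T)\ge\tfrac12rS-O(\epsilon),\qquad S=\sum_m\nu_m\gamma_m(1-\cos\phi_m).
\]
By \eqref{P}, $\sum_m\nu_m\gamma_m\sin\phi_m=r\sin\delta+O(\epsilon^2)$. Let $\tau=r\sin\delta/(2\kappa)$, which is at most $1/2$ because $\kappa\ge\alpha$. We bound $\sin\phi_m$ in three ranges:
\begin{itemize}
\item if $\theta_m>\sqrt\omega$, by $\sqrt\omega$;
\item if $\omega\le\theta_m\le\sqrt\omega$, by $\tau+2(1-\cos\phi_m)/\tau$, and these classes have total share at most $\kappa$;
\item if $\theta_m<\omega$, by $4(1-\cos\phi_m)\le2(1-\cos\phi_m)/\tau$.
\end{itemize}
Thus $r\sin\delta\le\sqrt\omega+\tau\kappa+2S/\tau+O(\epsilon^2)$. For small $\epsilon$ and $\theta_0$ this gives $S\ge r^2\sin^2\delta/(16\kappa)$. Taking $\epsilon$ small compared with $\alpha^2\beta^3$, we obtain $R(T)\ge c\,\alpha^2\beta^3/\kappa$. Theorem \ref{lower} is proved. \qed

\paragraph{Step 8. The limit $h\to0$}
To prove Theorem \ref{transport}, take the game for $\alpha=\beta=1$. Merge classes with equal rates, and let $\theta_m=h\mu_m$ and $w=h\mu_{\max}$. For small $h$ the construction applies with $\omega_+=w$, and $\omega/h$ stays in the interval $[\mu_{\min}\tan(\delta/2),\mu_{\max}]$.

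Regard $\bar b_m$ and $x_m=\E X_m$ as $2\pi$-periodic functions of $s=\omega t$. They satisfy $dx_m/ds=(\theta_m/\omega)(q-x_m)$. Along a subsequence, $\omega/h$ and $r$ converge, the $\bar b_m$ converge weakly, and the $x_m$ converge uniformly. After the linear change of time, the limits satisfy the equations in \eqref{brd}.

The martingale representation used in Lemma \ref{clt}, applied to $X_m$, gives $\E|X_m-x_m|^2=O(h)$. So on the open set of times at which $j$ is not a best response to the limiting $x_m$, the $j$-th component of $\bar b_m$ tends to zero. The limiting $\bar b_m$ is thus a mixed best response almost everywhere. Finally, the inequalities $r\ge r_0$ and $|g-r|\le\epsilon r$ pass to weak limits, so \eqref{gain} holds for the limit as well. \qed

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Brown, G.W. (1951). Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}, Wiley.

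Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N. (2024). From external to swap regret 2.0: an efficient reduction for large action spaces. \emph{Proc.\ STOC}.

Fishelson, M., Golowich, N., Mohri, M., Schneider, J. (2025). High-dimensional calibration from swap regret. arXiv:2505.21460.

Foster, D., Vohra, R. (1997). Calibrated learning and correlated equilibrium. \emph{Games Econ.\ Behav.} 21.

Fudenberg, D., Kreps, D. (1993). Learning mixed equilibria. \emph{Games Econ.\ Behav.} 5.

Fudenberg, D., Takahashi, S. (2011). Heterogeneous beliefs and local information in stochastic fictitious play. \emph{Games Econ.\ Behav.} 71.

Gilboa, I., Matsui, A. (1991). Social stability and equilibrium. \emph{Econometrica} 59.

Hart, S., Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica} 68.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. \emph{J.\ Res.\ Nat.\ Bur.\ Standards} 49.

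Hopkins, E. (1999). Learning, matching, and aggregation. \emph{Games Econ.\ Behav.} 26.

Jacod, J., Shiryaev, A.N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Jordan, J.S. (1993). Three problems in learning mixed-strategy Nash equilibria. \emph{Games Econ.\ Behav.} 5.

Leslie, D.S., Collins, E.J. (2003). Convergent multiple-timescales reinforcement learning algorithms in normal form games. \emph{Ann.\ Appl.\ Probab.} 13.

L\'evy, P. (1931). Sur les s\'eries dont les termes sont des variables \'eventuelles ind\'ependantes. \emph{Studia Math.} 3.

Li, Z., Tewari, A. (2018). Sampled fictitious play is Hannan consistent. \emph{Games Econ.\ Behav.} 109.

Peng, B. (2025). High dimensional online calibration in polynomial time. arXiv:2504.09096.

Peng, B., Rubinstein, A. (2024). Fast swap regret minimization and applications to approximate correlated equilibria. \emph{Proc.\ STOC}.

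Perepelitsa, M. (2019). Learning by fictitious play in large populations. arXiv:1901.02907.

Robinson, J. (1951). An iterative method of solving a game. \emph{Ann.\ of Math.} 54.

Shapley, L.S. (1964). Some topics in two-person games. In \emph{Advances in Game Theory}, Princeton University Press.

Stein, N.D., Ozdaglar, A., Parrilo, P.A. (2013). Exchangeable equilibria, Part I: symmetric bimatrix games. arXiv:1307.3586.

Viossat, Y. (2008). Evolutionary dynamics may eliminate all strategies used in correlated equilibrium. \emph{Math.\ Social Sci.} 56. arXiv:0902.1964.

\endgroup

\end{document}
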